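# Sample Complexity Bounds for Testing Bounded Distributions via Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many observations are needed to detect a difference between two optimal transport maps from a common reference, the uniform law on the unit ball of $\mathbb R^d$. The dimension $d\ge2$ is fixed, the maps are unregularized, and their squared $L^2$-distance is at least $\delta$ under the alternative. The distributions are arbitrary laws on the unit ball, so the maps may be discontinuous. Up to factors $\delta^{o(1)}$, we prove that goodness-of-fit testing has minimax sample complexity $\delta^{-\max\{2,(d+3)/4\}}$. Up to the same factors, two-sample testing has complexity $\delta^{-2}$ for $d\le3$, and between $\delta^{-(2d+1)/5}$ and $\delta^{-(2d+6)/5}$ in every dimension. For $d\ge4$ it is polynomially harder than goodness-of-fit testing, although its exact exponent remains open. The upper bounds rest on a stability theorem that controls the distance between two maps by finitely many local masses and first moments, with constants independent of the distributions.

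## 1 Introduction

### 1.1 Literature review on map-based testing

Let $\rho$ be the uniform law on the unit ball, and let $T_P$ be the Brenier map from $\rho$ to $P$. This map serves as a multivariate quantile function (Chernozhukov et al., 2017; Ghosal and Sen, 2022). The discrepancy
$$\mathcal D(P,Q)=\int|T_P-T_Q|^2\,d\rho$$
is the squared linearized transport distance of Wang et al. (2013).

Ma, Liu and Zhuang (2026) base a two-sample test, and a goodness-of-fit analogue, on the entropic version $\mathcal D_\varepsilon$ of $\mathcal D$. For fixed $\varepsilon>0$, they prove identifiability, consistency, and local power along fixed directions. Their work leads to a question about the discrepancy itself: how small a difference between two maps can any test detect, uniformly over the distributions, once the regularization is removed?

Sharp statistical results for maps and potentials usually assume a regular map (Hütter and Rigollet, 2021; González-Sanz, Mordant and Sheng, 2026; Kono, 2026). Cazelles, Pauwels and Portales (2026) study estimation in settings that include semi-discrete transport. For arbitrary bounded laws, Delalande and Mérigot (2023) proved $\mathcal D\le CW_1^{1/3}$. More recently, OpenAI (2026) and Wang and Wang (2026) proved $\mathcal D\le CW_2^{2/3}$, where the exponent is optimal.

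These inequalities reduce our problem to Wasserstein testing (Do Ba et al., 2011), but at a high price. Detecting every pair with $W_2^2\ge c\delta^3$ takes order $\delta^{-6}$ observations even for two-point laws. For laws on a grid, it takes at least order $\delta^{-3d/4}$ observations with one sample and $\delta^{-d}$ with two (Paninski, 2008; Valiant, 2011).

### 1.2 Our contributions

For arbitrary laws on the unit ball, we obtain the following exponents of $1/\delta$ in the minimax sample complexity.

| Dimension | Goodness of fit | Two samples |
|---|---|---|
| $d=2,3$ | $2$ | $2$ |
| $d=4$ | $2$ | between $35/17$ and $5/2$ |
| $d=5$ | $2$ | between $12/5$ and $3$ |
| $d\ge6$ | $(d+3)/4$ | between $(2d+1)/5$ and $(2d+6)/5$ |

The table combines three results.

- We prove a quantitative identifiability theorem, which bounds $\mathcal D(P,Q)$ through finitely many linear functionals of $Q-P$.
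- We determine the goodness-of-fit exponent in every dimension $d\ge2$.
- We determine the two-sample exponent for $d\le3$, and to within an additive error of one for all $d$. It grows like $2d/5$. The analogy with discrete laws on $\delta^{-d/2}$ cells would predict $d/3$. The extra cost arises because the geometry that determines $\mathcal D$ is itself unknown.

### 1.3 Test procedures at a glance

The goodness-of-fit test partitions the sample space, at each dyadic scale, into cells adapted to the null potential. It compares the observed mass and first moments of each cell with their null values. The comparison is repeated, with stricter thresholds, on the regions where the null map is steep.

For $d\le7$, the two-sample test thresholds the plug-in statistic $\mathcal D(P_n,Q_n)$. For $d\ge8$, it learns coarse cells from a pilot sample, subdivides them, and applies a discrete closeness test.

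Section 2 introduces the cells, Section 3 defines the statistics, and Section 4 states the theorems. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Optimal transport from a common reference

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, and let $\mathcal P$ be the set of Borel probability measures on $\mathbb B$. For $P\in\mathcal P$, write $T_P=\nabla\phi_P$, where $\phi_P$ is convex and $1$-Lipschitz with $\int\phi_P\,d\rho=0$. By uniqueness and compactness, $P\mapsto(\phi_P,T_P)$ is uniformly continuous from the weak topology to $C(\mathbb B)\times L^2(\rho)$.

In the upper bounds, $\delta$ is a small negative power of two and $q\ge3$ is a fixed number, eventually taken large. Constants $c,C$ depend only on $d$ and $q$. We write $X\lesssim Y$ for $X\le C(\log(1/\delta))^CY$. The parameters $t\in[\delta,1]$ and $\lambda\in[1,1/\delta]$ range over powers of two.

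**Adapted cells.** For a convex $1$-Lipschitz function $\phi$ on $\mathbb B$, define
$$\psi(y)=\max_{u\in\mathbb B}\{u\cdot y-\phi(u)\},\qquad G(u,y)=\phi(u)+\psi(y)-u\cdot y\ge0,$$
$$S_t(y)=\{u\in\mathbb B:G(u,y)\le t\},\qquad \|\xi\|_{y,t}=t^{-1}\max_{u,u'\in S_t(y)}\xi\cdot(u-u').$$
The next lemma is a version of economic cap covering (Bárány and Larman, 1988).

**Lemma 2.1 (Cells).** *There are nested finite Borel partitions $\mathcal R_t$ of $\mathbb B$, with a point $x_R\in\mathbb B$ for each $R\in\mathcal R_t$, having the following properties. Put $S_R=S_t(x_R)$ and $V_R=\rho(S_R)$, and let $U_R$ be the John ellipsoid of $S_R$, shrunk by one half about its center.*

*(a) For $y\in R$, we have $\|x_R-y\|_{y,t}\le1/8$ and $S_{t/2}(y)\subset S_R\subset S_{2t}(y)$. The set $S_R$ contains a ball of radius $t/4$.*

*(b) $\sum_{R\in\mathcal R_t}\mathbf 1_{U_R}\lesssim1$ and $\sum_{R\in\mathcal R_t}V_R^{-1}\lesssim t^{-d}$. Hence $\sum_{R\in\mathcal R_t}V_R\lesssim1$ and $\#\mathcal R_t\lesssim t^{-d/2}$.*

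*(c) The children $R$ of a cell $R'\in\mathcal R_{2t}$ satisfy $\sum V_R\lesssim V_{R'}$.*

*These properties persist if each point $y$ is reassigned to the cells of some $y'\in\mathbb B$ with $\|y-y'\|_{y',\delta}\le1/32$.*

**Regular laws.** Call $P$ *regular* if it has a smooth positive density on $\mathbb B$. Then $T_P$ is a smooth diffeomorphism of $\mathbb B$ with positive definite derivative (Caffarelli, 1996; Urbas, 1997). None of our constants depends on this smoothness.

For the upper bounds, we may assume that both laws are regular and agree outside $\frac34\mathbb B$. To arrange this, halve each observation, add a small smooth noise, and with a small probability replace the result by a draw from $\rho$. This preserves the null hypothesis. By uniform continuity, it divides $\mathcal D$ by four up to an arbitrarily small uniform error.

For regular $P$, apply the definitions above to $\phi=\phi_P$. Let $\psi^\lambda$ be the supremum of all functions
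$$y\mapsto\frac{|y|^2}{2\lambda}+a\cdot y+\text{const},\qquad |a|\le1-\frac1\lambda,$$
that lie below $\psi$ on $\mathbb B$. The *sensitive set* at level $\lambda$ is $J_\lambda=\{y\in\mathbb B:\psi(y)>\psi^\lambda(y)\}$.

**Lemma 2.2 (Sensitive sets).** *For regular $P$, the sets $J_\lambda$ decrease in $\lambda$. Moreover, $P(J_\lambda)\le d/\lambda$, and every $R\in\mathcal R_t$ satisfies $P(R)\le V_R$ and $P(R\cap J_\lambda)\le4dV_R/(t\lambda)$.*

## 3 The testing problems

For $P,Q\in\mathcal P$, consider
$$H_0:P=Q\qquad\text{against}\qquad H_1:\mathcal D(P,Q)\ge\delta .$$
Tests may be randomized, and both error probabilities must be at most $1/10$.

Let $n_1(\delta)$ be the least $n$ such that, for every known $P\in\mathcal P$, such a test exists based on $n$ independent observations from $Q$. Let $n_2(\delta)$ be the least $n$ for which a test exists when both laws are unknown and there are two independent samples of size $n$.

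**Local moments.** For a signed measure $\nu$ and a Borel set $R$, put
$$\|\nu\|_R=\sup\Big\{\int_Rf\,d\nu:\ f\text{ affine},\ |f|\le1\text{ on }R\Big\}.$$
By Auerbach's lemma, there are affine functions $f_{R,0},\dots,f_{R,d}$, bounded by one on $R$, such that $\|\nu\|_R\le\sum_i|\int_Rf_{R,i}\,d\nu|$ for every $\nu$.

Fix a regular $P$ and a Borel set $Z$ to be discarded. Put $A_1=\mathbb B\setminus Z$, and $A_\lambda=J_\lambda\setminus Z$ for $\lambda\ge2$. Define
$$F_{t,\lambda}=\big(V_R^{-1/2}f_{R,i}\mathbf 1_{R\cap A_\lambda}\big)_{R\in\mathcal R_t,\ 0\le i\le d},\qquad \mu_{t,\lambda}=\int F_{t,\lambda}\,d(Q-P),\qquad a_{t,\lambda}=\frac{\delta^2}{\lambda t^2}.$$

**Empirical statistics.** Given observations $Y_1,\dots,Y_n$ from $Q$, an unbiased estimator of $|\mu_{t,\lambda}|^2$ is
$$\mathcal U_{t,\lambda}=\frac1{n(n-1)}\sum_{i\ne j}\big(F_{t,\lambda}(Y_i)-PF_{t,\lambda}\big)\cdot\big(F_{t,\lambda}(Y_j)-PF_{t,\lambda}\big).$$
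For the goodness-of-fit test, let $Z$ be the union, over all $t$, of the cells $R\in\mathcal R_t$ with $V_R<v_t:=\delta^{1/2}t^{d/2}$. Writing $Q_n$ for the empirical measure, reject if
$$Q_n(Z)>P(Z)+\delta\qquad\text{or}\qquad\mathcal U_{t,\lambda}>a_{t,\lambda}/2\ \text{ for some }(t,\lambda).\tag{1}$$

## 4 Minimax theory of map-based tests

### 4.1 Quantitative identifiability

We begin with a deterministic result: the local moments determine the map, with an error that is uniform over the distributions.

**Theorem 4.1 (Stability under local moment conditions).** *Let $P$ be regular, let $Q\in\mathcal P$ be arbitrary, and let $Z$ be any Borel subset of $\mathbb B$. If $|\mu_{t,\lambda}|^2\le a_{t,\lambda}$ for all $(t,\lambda)$, then, for every fixed $q\ge3$,*
$$\mathcal D(P,Q)\lesssim\delta^{1-1/q}+(P+Q)(Z).$$

The proof linearizes the transport equation through a Neumann problem, as do González-Sanz, Mordant and Sheng (2026) and Kono (2026). Their constants depend on the smoothness of $T_P$. We remove this dependence by a contact-set argument in the style of Caffarelli and Gutiérrez (1997) and Cabré (2008). We also use partial balayage in place of a Calderón–Zygmund decomposition, an idea known from weak-type estimates for Riesz transforms.

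### 4.2 Goodness of fit

**Theorem 4.2 (Sharp goodness-of-fit exponent).** *For every fixed $d\ge2$, as $\delta\to0$,*
$$n_1(\delta)=\delta^{-\max\{2,\,(d+3)/4\}+o(1)}.$$
*The upper bound is attained by the test (1), applied to the regularized data with a suitable parameter $\delta^{1+o(1)}$ in place of $\delta$.*

Thus, up to dimension five, an arbitrary null law has no larger exponent than a law with two atoms.

### 4.3 Two-sample homogeneity

**Theorem 4.3 (Two-sample complexity).** *For every fixed $d\ge2$, as $\delta\to0$,*
$$c\,\delta^{-\beta_d^-}\le n_2(\delta)\le\delta^{-\beta_d^+-o(1)},$$
*where*
$$\beta_d^-=\max\Big\{2,\ \frac{(d+1)(d+3)}{3d+5},\ \frac{2d+1}5\Big\},\qquad \beta_d^+=\begin{cases}2,&d\le3,\\ (d+1)/2,&4\le d\le7,\\ (2d+6)/5,&d\ge8.\end{cases}$$

In particular, $\beta_d^+\le(2d+6)/5$ for every $d\ge2$. For $d\le3$, the plug-in statistic attains the optimal exponent. For $d\ge4$, the exponent $\beta_d^-$ is strictly larger than that of Theorem 4.2.

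The lower bounds place a small mass inside a jump of the map, as in the three-atom example of OpenAI (2026). For two samples, the perturbation is hidden near random hyperplanes. The remaining coincidences are masked by heavy atoms, following the principle used for discrete laws by Valiant (2011).

**Remark 4.4 (Small entropic regularization).** Both theorems hold with $\mathcal D_\varepsilon$ in place of $\mathcal D$ when $\varepsilon\le\delta^3$. Indeed, the entropic coupling satisfies $\int G\,d\pi_\varepsilon\le C\varepsilon\log(1/\varepsilon)$ (Genevay et al., 2019). For regular $P$ and interior $u$ with $T_Pu\notin J_\lambda$, we have $G(u,y)\ge|y-T_Pu|^2/(2\lambda)$ on $\mathbb B$. Lemma 2.2, Jensen's inequality and optimization in $\lambda$ give $\|T_{\varepsilon,P}-T_P\|^2_{L^2(\rho)}\le C\sqrt{\varepsilon\log(1/\varepsilon)}=o(\delta)$. This bound extends to all $P\in\mathcal P$ by continuity.

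## 5 Conclusion and discussion

We have determined the goodness-of-fit exponent for the common-reference map discrepancy over all laws on the unit ball. For two samples, we have determined the exponent for $d\le3$ and its growth $2d/5+O(1)$.

The exact two-sample exponent for $d\ge4$ is not settled here, nor is the necessity of the factors $\delta^{o(1)}$. The results concern sample size, and we make no claim about computational cost.

## Appendix A. Proofs of the upper bounds

Integrals without a stated measure are taken against $\rho$. For a pair $(P,Q)$, write $T=T_P$ and
$$\nu=Q-P,\qquad w=\phi_Q-\phi_P,\qquad b(u)=G(u,T_Qu).$$
Both $|w|$ and $b$ are at most $4$. The Fenchel inequality gives, almost everywhere,
$$(\psi_P-\psi_Q)(T_Qu)=w(u)+b(u),\qquad(\psi_P-\psi_Q)(T_Pu)\le w(u).\tag{2}$$

### A.1 Cells and sensitive sets

**Proof of Lemma 2.1.** Let $u_y$ be a zero of $G(\cdot,y)$. For $K\ge1$, convexity gives $S_{Kt}(y)\subset u_y+K(S_t(y)-u_y)$. Hence
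$$\|\cdot\|_{y,Kt}\le\|\cdot\|_{y,t}\le K\|\cdot\|_{y,Kt},\qquad\rho(S_{Kt}(y))\le K^d\rho(S_t(y)).\tag{3}$$
For $y\in\mathbb B$ we have $G\le4$. So $S_t(y)$ contains a ball of radius $t/4$, and $\|\xi\|_{y,t}\ge|\xi|/2$.

Suppose that $\|\xi\|_{y,t}\le1/8$. Then $|\xi\cdot(u-u_y)|\le\frac18\max\{t,G(u,y)\}$. Consequently, $G(u,y+\xi)=G(u,y)-\xi\cdot(u-u_y)+c_0$ with $0\le c_0\le t/8$. It follows that
$$S_{t/2}(y)\subset S_t(y+\xi)\subset S_{2t}(y),\qquad\tfrac12\|\cdot\|_{y,t}\le\|\cdot\|_{y+\xi,t}\le2\|\cdot\|_{y,t}.\tag{4}$$

Let $L$ be the number of scales and put $\theta=1/(320L)$. At each scale, choose a maximal family of centers $x\in\mathbb B$ whose balls $\{z:\|z-x\|_{x,t}<\theta\}$ are disjoint. By maximality and (4), each $y\in\mathbb B$ has a center with $\|x-y\|_{y,t}\le5\theta$.

Send each point to such a center at scale $\delta$, and send each center at scale $t$ to such a center at scale $2t$. The cells are the nonempty preimages of centers. Induction using (3) and (4) gives $\|x_R-y\|_{y,t}\le10L\theta=1/32$ for $y\in R$. After a permitted reassignment, this bound is at most $1/8$. Thus (a) follows from (4).

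The disjoint balls lie in $2\mathbb B$. By John's theorem, their volumes are at least $c(\theta t)^d/V_R$. This proves the bound on $\sum V_R^{-1}$.

For the overlap bound, let $u\in U_R\cap U_{\bar R}$, with centers $x$ and $\bar x$ at scale $t$. If $\xi$ belongs to $U_R$ translated to the origin, then $u\pm\xi\in S_R$. Second differences of $G(\cdot,y)$ do not depend on $y$, so
$$G(u+\xi,\bar x)+G(u-\xi,\bar x)\le2t+2G(u,\bar x)\le4t.$$
Thus $S_t(x)\cap S_{4t}(\bar x)$ contains a translate of $U_R$, which gives $\|\cdot\|_{x,t}\le8d\|\cdot\|_{\bar x,t}$. The same holds with $x$ and $\bar x$ exchanged. The affine function $G(\cdot,\bar x)-G(\cdot,x)$ oscillates by at most $5t$ on this translate, so $\|x-\bar x\|_{x,t}\le10d$. Packing the disjoint balls now bounds the overlap by $C\theta^{-d}$. The bound on $\#\mathcal R_t$ follows by Cauchy–Schwarz.

Finally, (3) and (4) give $S_R\subset S_{4t}(x_{R'})$ for every child $R$ of $R'$. Together with (3) and (b), this proves (c). ∎

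We record a boundary fact for regular $P$. If $|u|=1$, then $DT(u)T(u)$ is a nonnegative multiple of $u$, because $|T|^2$ is maximal at $u$. Hence $u\cdot T(u)\ge0$. Consequently,
$$\text{if }F\in C^1(\mathbb B)\text{ is minimal at }Tu\text{ and }|u|=1,\text{ then }u\cdot\nabla F(Tu)\le0.\tag{5}$$

**Proof of Lemma 2.2.** Suppose an admissible paraboloid touches $\psi$ at $x$, and let $\lambda'>\lambda$. Subtracting $\frac12(1/\lambda-1/\lambda')|y-x|^2$ gives an admissible paraboloid for $\lambda'$ that still touches at $x$. This proves monotonicity.

For $|a|<1-1/\lambda$, minimize $\psi(y)-|y|^2/(2\lambda)-a\cdot y$ over $\mathbb B$. By (5), a minimizer $Tu$ is interior. It satisfies
$$Tu\notin J_\lambda,\qquad a=u-Tu/\lambda,\qquad0\preceq I-DT(u)/\lambda\preceq I.$$
Let $K\subset\mathbb B$ be convex and contain a ball of radius $r$. If $a$ has distance greater than $1/\lambda$ from the complement of $K$, then $u\in K$. Such points $a$ occupy at least a fraction $(1-1/(r\lambda))_+^d$ of $K$. The area formula therefore gives
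$$\rho(K\cap T^{-1}J_\lambda)\le d\rho(K)/(r\lambda).$$
Take $K=\mathbb B$ and $K=S_R$, and note that $T^{-1}R\subset S_R$ by Lemma 2.1(a). ∎

### A.2 A Taylor expansion with universal constants

For regular $P$, let $\mathcal Lz=\operatorname{div}v$, where $v=(DT)^{-1}\nabla z$. Its domain consists of the functions $z\in\bigcap_{p<\infty}W^{2,p}(\mathbb B)$ with $v\cdot u=0$ on the sphere. Put
$$\zeta=z\circ T^{-1},\qquad\ell_u(y)=z(u)+v(u)\cdot(y-Tu).$$
Thus $\ell_u$ is the tangent function of $\zeta$ at $Tu$. Let $\Theta(u)\in[0,\infty]$ be the least $M$ such that $|\zeta-\ell_u|\le MG(u,\cdot)$ on $\mathbb B$.

**Lemma A.1.** *If $|\mathcal Lz|\le1$ and $\rho(\mathcal Lz\ne0)\le m\le1$, then $\operatorname{osc}z\le48$ and $\rho(\Theta>M)\le2em/M^2$ for all $M\ge1$.*

**Proof.** Let $f=\mathcal Lz$, which has mean zero. For $|a|<1$, minimize $\psi(y)+\zeta(y)/M-a\cdot y$ over $\mathbb B$. By (5) and the boundary condition, a minimizer $Tu$ is interior, so $a=u+v(u)/M$. Hence $u\mapsto u+v(u)/M$ covers the open ball from the set
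$$E=\{u:\ |v(u)|\le2M,\ \ \zeta-\ell_u\ge-MG(u,\cdot)\text{ on }\mathbb B\}.$$
Almost everywhere on $E$, the matrix $I+Dv/M=(D^2\psi+D^2\zeta/M)(Tu)\,DT(u)$ has nonnegative eigenvalues. Its determinant is therefore at most $e^{f/M}$. The area formula gives $\int_Ee^{f/M}\ge1$.

On the other hand, $e^s\le1+s+s^2$ for $|s|\le1$, so $\int e^{f/M}\le1+m/M^2$. Thus $\rho(E^c)\le em/M^2$. Applying the same argument to $-z$ proves the tail bound.

For $M=3$, the two contact sets have a common point $u$. There $|\zeta(y)-z(u)|\le6\cdot2+3\cdot4=24$ for every $y\in\mathbb B$. ∎

### A.3 From local moments to potentials

**Lemma A.2.** *Let $P$ be regular, $Q\in\mathcal P$, and $\delta^2\le N\le1$. For partitions as in Lemma 2.1, suppose that*
$$t^2\sum_{R\in\mathcal R_t}\|\nu\|_R^2/V_R\le N^2\qquad\text{for all }t.\tag{6}$$
*Then $\rho(|w|+b>s)\lesssim(N/s)^2+(\delta/s)^q$ for every $s>0$.*

**Proof.** Let $g^*$ denote the decreasing rearrangement of $|g|$. Put
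$$\sigma(m)=Nm^{-1/2}+\delta m^{-1/q},\qquad[g]=\sup_{0<m\le1}g^*(m)/\sigma(m).$$
Both $[w]$ and $[b]$ are finite, and it suffices to prove $[w]+[b]\lesssim1$.

*Step 1: a localized dual estimate.* Suppose that $z\ge0$, $\min z=0$, $|\mathcal Lz|\le1$, and $\rho(z>0)\le m\le1$. We claim that
$$\Big|\int w\,\mathcal Lz\Big|\lesssim(1+[b])\,m\sigma(m).\tag{7}$$
Since $\mathcal Lz=0$ almost everywhere on $\{z=0\}$, this is immediate for $m<N^2$. Assume $m\ge N^2$, and let $t_0$ be the smallest scale that is at least $\max\{\delta,N/\sqrt m\}$. Then $t_0m\le2m\sigma(m)$.

Set $\Theta'=\max\{\Theta,1\}$ on $\{z>0\}\cup\{\Theta>1\}$, and $\Theta'=0$ elsewhere. At interior points where $\Theta'=0$, we have $\ell_u=0$. Lemma A.1 gives
$$\rho(\Theta'>M)\le Cm\min\{1,M^{-2}\}.\tag{8}$$

For $R\in\mathcal R_t$, let $e_R=\min\{4t\inf_{U_R}\Theta',48\}$. Call $R$ *active* if $e_R>0$, in which case $e_R\ge4t$. Recall that $G\le2t$ on $U_R\times R$.

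On an active cell, choose an affine function $\zeta_t$ with $|\zeta-\zeta_t|\le e_R$. Either zero or a suitable $\ell_u$ with $u\in U_R$ will do. On an inactive cell we have $|\zeta|\le2t$, and we put $\zeta_t=0$. By (8) and bounded overlap,
$$\sum_{R\text{ active}}V_R\lesssim m,\qquad\sum_Re_RV_R\lesssim tm,\qquad\sum_Re_R^2V_R\lesssim t^2m.\tag{9}$$

On a cell $R$ with parent $R'$, the function $\zeta_t-\zeta_{2t}$ is affine and bounded by $C(e_R+e_{R'})$. At the top scale, $|\zeta_1|\le Ce_R$. Sum over the scales, using Cauchy–Schwarz, (6), (9) and Lemma 2.1(c). This gives
$$\Big|\int\zeta_{t_0}\,d\nu\Big|\lesssim N\sqrt m.\tag{10}$$

Integration by parts yields $-\int w\,\mathcal Lz=\int[\ell_u(T_Qu)-\ell_u(Tu)]\,d\rho(u)$. Let $O$ be the union of the active cells at scale $t_0$. Replacing $\ell_u$ by $\zeta_{t_0}$ gives
$$\Big|\int w\,\mathcal Lz+\int\zeta_{t_0}\,d\nu\Big|\le2\int\Theta'(b+2t_0)+\sum_{R\in\mathcal R_{t_0}}e_R(P+Q)(R)+\int_{T_Q^{-1}O}b.$$

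By (6), (9) and $P(R)\le V_R$, the middle term is $\lesssim t_0m+N\sqrt m$. For the same reasons, $Q(O)\lesssim m+N\sqrt m/t_0\lesssim m$, so the last term is $\lesssim[b]\,m\sigma(m)$. Finally, $\int\Theta'\le Cm$, and the rearrangement inequality gives
$$\int\Theta'b\le C\int_0^{Cm}\sqrt{m/r}\,\min\{4,[b]\sigma(r)\}\,dr\lesssim(1+[b])\,m\sigma(m),$$
where we split the integral at $r=N^2$. Together with (10), these bounds prove (7).

*Step 2: bounding $w$ by $b$.* We use the classical obstacle problem with Neumann condition and the Lewy–Stampacchia inequalities (Troianiello, 1987). They give the following statement. If $g\ge0$ is bounded and $M>\int g$, there is $z\ge0$ in the domain of $\mathcal L$ such that
$$0\le g+\mathcal Lz\le M,\qquad g+\mathcal Lz=M\ \text{ a.e. on }\{z>0\}.$$

Let $\rho(E)=m>0$ and $g_0=\mathbf 1_E$. While $2^{-j}\ge4m$, apply this statement with $M=2^{-j-1}$ to define $g_{j+1}=g_j+\mathcal Lz_j$. Every $g_j$ has integral $m$. Therefore $|\mathcal Lz_j|\le2^{-j}$ and $\rho(z_j>0)\le2^{j+1}m\le1/2$. Applying (7) to $2^jz_j$ gives
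$$\Big|\int w(g_{j+1}-g_j)\Big|\lesssim2^{-j/q}(1+[b])\,m\sigma(m).$$
The last function $g_j$ is at most $4m$. Apply (7) once more, with support measure one, to a solution of $\mathcal Lz=(g_j-m)/(4m)$ with $\min z=0$. Since $\int w=0$, summation gives $|\int_Ew|\lesssim(1+[b])\,m\sigma(m)$.

Choosing $E$ inside the positive and negative level sets of $w$, we obtain
$$[w]\le K(1+[b])\qquad\text{with }1\le K\lesssim1.\tag{11}$$

*Step 3: a reverse bound with a small coefficient.* For $R\in\mathcal R_t$, let $h_R=\min_{S_R}w$. We first show that
$$\sum_{|h_R|>r}h_R^2V_R\lesssim\int_{|w|>cr}w^2\qquad\text{for }r\ge16dt.\tag{12}$$
By bounded overlap, it is enough to show that $|w|\ge c|h_R|$ on a fixed fraction of $U_R$. This is clear if $h_R>0$.

Otherwise, let $w(u_0)=h_R$ with $u_0\in S_R$, and put $\kappa=1/(4d)$. For $u$ in the concentric half of $U_R$, the point $u'=(1-\kappa)u+\kappa u_0$ lies in $U_R$. The function $w+G(\cdot,x_R)$ is convex, so
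$$w(u')\le(1-\kappa)w(u)-\kappa|h_R|+t.$$
Hence $|w(u)|$ or $|w(u')|$ is at least $\kappa|h_R|/4$. This proves (12).

Fix $m\in(0,1]$ and $X\ge\max\{C,[w]/(2K)\}$, and put $s=X\sigma(m)$. We bound $\rho(b>s)$, and may assume $s\le4$. The definition of $[w]$ gives
$$\rho(|w|>r)\le m\max\big\{(2Ks/r)^q,(2Ks/r)^2\big\}\lesssim m(s/r)^2\qquad\text{for }r\ge cs.\tag{13}$$

Choose a scale $t\in[s/\sqrt X,2s/\sqrt X)$. If $Tu\in R$, then $h_R\le w(u)$. If $T_Qu\in R$, then $h_R\ge w(u)+b(u)-2t$, because $u$ minimizes $w+G(\cdot,T_Qu)$. For the nondecreasing function $g(x)=\operatorname{sgn}(x)(|x|-s/4)_+$, it follows that
$$\int[g(w+b-2t)-g(w)]\le\sum_Rg(h_R)\,\nu(R).$$
The integrand is at least $s/4$ on $\{b>s\}$, and at least $-2t\mathbf 1_{\{|w|>s/8\}}$ everywhere. Use (6), (12), (13) and $N/t\le\sqrt{m/X}$ to get
$$s\,\rho(b>s)\lesssim tm+(N/t)\,s\sqrt m\lesssim X^{-1/2}sm.$$
The implied factor does not depend on $X$ or $m$. Thus $[b]\le[w]/(2K)+K'$ with $K'\lesssim1$. Combining this with (11) completes the proof. ∎

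### A.4 From potentials to maps

Let $Q_1,Q_2\in\mathcal P$ have maps $T_1,T_2$, and put $W=\phi_{Q_2}-\phi_{Q_1}$. The Laplacians of both potentials are nonnegative measures of bounded mass. Integrating by parts against $W$ truncated to $[-s,s]$ gives $\int_{|W|\le s}|\nabla W|^2\le Cs$. In particular,
$$\mathcal D(Q_1,Q_2)\le Cs+4\rho(|W|>s).\tag{14}$$
The next lemma improves this bound when the two laws nearly agree on a sensitive set.

**Lemma A.3.** *Let $P$ be regular and put $b_i(u)=G(u,T_iu)$. For every $s\ge0$,*
$$\mathcal D(Q_1,Q_2)\le Cs+C\lambda\int_{|W|>s}(|W|+b_1+b_2)+C\lambda\,|Q_1-Q_2|(J_\lambda).$$

**Proof.** Let $\omega=\psi-\psi^\lambda$. Then $0\le\omega\le3$, and $\omega$ vanishes outside $J_\lambda$. Put $E=\{W>s\}$ and $E^*=\{\psi_{Q_1}-\psi_{Q_2}>s\}$. By (2), we have $T_1^{-1}E^*\subset E\subset T_2^{-1}E^*$ up to null sets. Hence
$$\int_E[\omega(T_1)-\omega(T_2)]\ge\int_{E^*}\omega\,d(Q_1-Q_2)\ge-3|Q_1-Q_2|(J_\lambda).\tag{15}$$

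Write $W_s=(W-s)_+$, and let $I_s$ be its surface integral over the sphere divided by the volume of $\mathbb B$. Since $\psi(T_1)-\psi(T_2)=b_1-b_2-u\cdot\nabla W$,
$$\int_E[\psi(T_1)-\psi(T_2)]\le\int_Eb_1+d\int W_s-I_s.\tag{16}$$

The function $F=\psi^\lambda$ is $(1/\lambda)$-strongly convex and $1$-Lipschitz on $\mathbb B$. We claim that
$$\int_E[F(T_1)-F(T_2)]\ge\frac1{2\lambda}\int_E|\nabla W|^2-I_s.\tag{17}$$
By uniform approximation, we may assume $F$ smooth. Strong convexity reduces (17) to $\int\nabla F(T_2)\cdot\nabla W_s\le I_s$. If $\phi_{Q_2}$ is smooth, this follows by integration by parts, because $|\nabla F|\le1$ and $\operatorname{div}[\nabla F(T_2)]=\operatorname{tr}(D^2F\,DT_2)\ge0$. In general, mollify $\phi_{Q_2}$ in this inequality while keeping $W_s$ fixed.

Subtract (17) from (16) and compare with (15). The boundary terms cancel, leaving the required bound for $\int_E|\nabla W|^2$. Exchange $Q_1$ and $Q_2$, and add the contribution of $\{|W|\le s\}$. ∎

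**Lemma A.4.** *For all $P,Q\in\mathcal P$, we have $\mathcal D(P,Q)\le C\|P-Q\|_{\rm TV}$.*

**Proof.** By smoothing and continuity, assume that both laws are regular. Let $P_s=P+s\nu$, and let $f$ be smooth, of mean zero, with $|f|\le1$. Solve $\mathcal Lz=f$ for the law $P_s$. The corresponding $\zeta_s$ has oscillation at most $48$, and $\Theta$ is bounded for each fixed $s$.

For the pair $(P_s,P_{s+h})$, equation (2) gives $\int b\le h\int(\psi_{P_s}-\psi_{P_{s+h}})\,d\nu=o(h)$. Taylor expansion and integration by parts then yield
$$\int f(\phi_{P_{s+h}}-\phi_{P_s})=-h\int\zeta_s\,d\nu+o(h).$$
By the mean value theorem and duality, $\int|w|\le C\|\nu\|_{\rm TV}$ for the pair $(P,Q)$. Equation (2) also gives $\int b\le C\|\nu\|_{\rm TV}$. Apply Lemma A.3 with $Q_1=P$, $Q_2=Q$, $\lambda=1$ and $s=0$. ∎

**Proof of Theorem 4.1.** The hypothesis gives
$$t^2\sum_{R\in\mathcal R_t}\|\mathbf 1_{A_\lambda}\nu\|_R^2/V_R\le(d+1)\delta^2/\lambda.$$
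At $t=1$, this implies $|\nu(A_\lambda)|\lesssim\delta/\sqrt\lambda$. Define the probability measures
$$Q^\lambda=\frac{P+\mathbf 1_{A_\lambda}\nu}{1+\nu(A_\lambda)},\qquad\text{so that}\qquad Q^\lambda-P=\frac{\mathbf 1_{A_\lambda}\nu-\nu(A_\lambda)P}{1+\nu(A_\lambda)}.$$
Since $P(R)\le V_R$, the pair $(P,Q^\lambda)$ satisfies (6) with $N\lesssim\delta/\sqrt\lambda$. Denote its functions $w,b$ by $w_\lambda,b_\lambda$, and put $s_0=\delta^{1-1/q}$. Since $\delta\le1/\lambda$, Lemma A.2 gives
$$\rho(|w_\lambda|+b_\lambda>s)\lesssim\lambda^{-1}(s_0/s)^2\qquad\text{for }s\ge s_0.\tag{18}$$

On $J_{2\lambda}$, the measures $Q^\lambda$ and $Q^{2\lambda}$ differ only through their normalizations. By Lemma 2.2,
$$|Q^\lambda-Q^{2\lambda}|(J_{2\lambda})\lesssim\frac\delta{\sqrt\lambda}\Big(\frac1\lambda+\frac\delta{\sqrt\lambda}\Big)\lesssim\frac\delta\lambda.$$
Apply Lemma A.3 at level $2\lambda$ with $s=s_0$. By (18), the integral there is $\lesssim s_0/\lambda$. Thus $\mathcal D(Q^\lambda,Q^{2\lambda})\lesssim s_0$.

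At one end of the chain, (14) and (18) give $\mathcal D(P,Q^{1/\delta})\lesssim s_0$. At the other, Lemma A.4 gives $\mathcal D(Q,Q^1)\lesssim\delta+(P+Q)(Z)$. The triangle inequality for $\mathcal D^{1/2}$, over $O(\log(1/\delta))$ steps, proves the theorem. ∎

### A.5 The goodness-of-fit test

**Proof of the upper bound in Theorem 4.2.** By Lemma 2.1(b),
$$P(Z)\le\sum_tv_t^2\sum_{R\in\mathcal R_t}V_R^{-1}\lesssim\delta.$$
Fix $(t,\lambda)$ and put $p_R=P(R\cap A_\lambda)/V_R$. Lemma 2.2 gives $p_R\le C/(t\lambda)$ and $\sum p_RV_R\le d/\lambda$. Therefore
$$\sum p_R\le\Big(\sum p_R^2V_R\sum V_R^{-1}\Big)^{1/2}\lesssim\lambda^{-1}t^{-(d+1)/2},\qquad\sum p_R^2\lesssim\lambda^{-2}t^{-(d+3)/2}.\tag{19}$$

Drop the subscripts $(t,\lambda)$. The covariance $\Sigma$ of $F$ under $Q$ is dominated by the block diagonal matrix $\int FF^\top dQ$. Blocks with $V_R<v_t$ vanish. Every other block has norm at most
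$$CQ(R\cap A_\lambda)/V_R\le C\big(p_R+|\mu_R|/\sqrt{v_t}\big),$$
where $\mu_R$ is the corresponding block of $\mu$. The Hoeffding decomposition gives
$$\operatorname{Var}\mathcal U=\frac4n\mu^\top\Sigma\mu+\frac2{n(n-1)}\|\Sigma\|_{\rm HS}^2.$$
With $\xi=1/(n^2av_t)\le t^{2-d/2}\delta^{-7/2}n^{-2}$, we obtain
$$\frac{\operatorname{Var}\mathcal U}{\max\{a,|\mu|^2\}^2}\lesssim\frac t{n\delta^2}+\frac{t^{(5-d)/2}}{n^2\delta^4}+\sqrt\xi+\xi.$$

Take $n=\lceil\delta^{-\max\{2,(d+3)/4\}}\log^C(1/\delta)\rceil$ with $C$ large. By Chebyshev's inequality and a union bound, with probability at least $0.99$,
$$|Q_n(Z)-Q(Z)|<\delta,\qquad|\mathcal U-|\mu|^2|<\tfrac12\max\{a,|\mu|^2\}\ \text{ for all }(t,\lambda).$$
On this event, the test accepts if $Q=P$. If it accepts, then $Q(Z)\le P(Z)+2\delta$ and every $|\mu|^2\le a$. Theorem 4.1 then gives $\mathcal D(P,Q)\lesssim\delta^{1-1/q}$. Since $q$ is arbitrary, reparametrizing $\delta$ proves the bound. ∎

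### A.6 The two-sample tests

**Proof of the upper bound in Theorem 4.3.** First apply Theorem 4.1 to the pair $(P,P_n)$, with $Z=\emptyset$. By (19),
$$\mathbb E|\mu_{t,\lambda}|^2/a_{t,\lambda}\lesssim t^{(3-d)/2}/(n\delta^2).$$
Thus $n\ge\delta^{-\max\{2,(d+1)/2\}}\log^C(1/\delta)$ ensures $\mathcal D(P,P_n)\lesssim\delta^{1-1/q}$ with probability $0.99$. The same holds for $Q$. Thresholding $\mathcal D(P_n,Q_n)$ proves the result for $d\le7$.

Now let $d\ge8$ and $n=\lceil\delta^{-(2d+6)/5}\rceil$.

*Step 1: a pilot estimate.* Choose a dyadic $h_0$ with $h_0^{-d/2}\asymp n\delta$, and a dyadic $h\asymp h_0\delta^{-1/q}$. For small $\delta$, we have $\delta\le h_0\le\sqrt\delta$ and $h\le1$. A pilot sample of size $n$ from $P$ satisfies
$$t^2\,\mathbb E\sum_{R\in\mathcal R_t}\|P_n-P\|_R^2/V_R\lesssim t^{2-d/2}/n\lesssim h_0^2\delta\qquad\text{for }t\ge h_0.$$
Apply Lemma A.2 with $h_0$ in place of $\delta$. With probability $0.99$, it gives $\rho(|\phi_{P_n}-\phi|>h)\lesssim\delta$.

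The normalized convex $1$-Lipschitz functions on $\mathbb B$ have a uniform $h$-net of cardinality $\exp(Ch^{-d/2})$ (Bronshtein, 1976). Let $\tilde\phi$ be an element within $h$ of $\phi_{P_n}$, and mark the objects built from it by a tilde. By (2), $P_n(\tilde\psi-\psi>2h)\lesssim\delta$.

By a multiplicative Chernoff bound, with probability $0.99$ the inequality $P(E)\le2P_n(E)+Ch^{-d/2}/n$ holds for all the sets $E=\{\tilde\psi-\psi>2h\}$ arising from the net. Consequently, with probability $0.98$,
$$\rho(\tilde\phi-\phi>2h)+P(\tilde\psi-\psi>2h)\lesssim\delta.\tag{20}$$

Assume (20). Call $y\in R\in\mathcal R_\delta$ *good* if $(\tilde\psi-\psi)(y)\le2h$ and $\tilde\phi-\phi\le2h$ on at least half of $U_R$. By bounded overlap, the remaining points have $P$-measure $\lesssim\delta$.

For good $y$, the section $\tilde S_{6h}(y)$ contains half of the volume of $U_R$. Its width in every direction is therefore at least a constant times that of $S_\delta(y)$. Thus
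$$\|\cdot\|_{y,\delta}\le C(h/\delta)\|\cdot\|^\sim_{y,h}.\tag{21}$$

*Step 2: the test.* Take the partition of Lemma 2.1 for $\tilde\phi$ at scale $h$. Cut each cell into at most $C(h/\delta)^d$ pieces of diameter at most $c\delta/h$ in the norm at its center. The total number of pieces is
$$k\lesssim h^{d/2}\delta^{-d}\lesssim\delta^{-(3d-1)/5-d/(2q)}.$$
Send each fresh observation $y$ in a piece $K$ to the label $(K,i,\pm)$ with probability $(1\pm f_{K,i}(y))/(2d+2)$. The two label distributions have $\ell^1$-distance at least $\sum_K\|\nu\|_K/(d+1)$.

Chan et al. (2014) show that two laws on $k$ points can be tested for equality against $\ell^1$-distance $\delta$, with error $0.01$, from $C\max\{k^{2/3}\delta^{-4/3},k^{1/2}\delta^{-2}\}$ observations. For $d\ge8$, this number is $\lesssim\delta^{-(2d+6)/5-d/q}$. Apply their test to the labels. It accepts under the null with probability $0.99$. It remains to show that
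$$\sum_K\|\nu\|_K\le(d+1)\delta\quad\text{implies}\quad\mathcal D(P,Q)\lesssim\delta^{1-1/q}.$$

*Step 3: matching the moments.* We modify $Q$ on each piece $K$. Write $\epsilon=\|\nu\|_K$. If $K$ has no good point, or if $Q(K)\le2\epsilon$, replace $Q|_K$ by $P|_K$. Otherwise, choose a good point $y_K\in K$. Make no change if $\epsilon=0$. If $\epsilon>0$, replace $Q|_K$ by
$$\Big(1-\frac{2\epsilon}{Q(K)}\Big)Q|_K+\big(2\epsilon-\nu(K)\big)\delta_{z_K},$$
where $z_K$ is chosen so that the first moments equal those of $P|_K$.

The new atom has mass between $\epsilon$ and $3\epsilon$. Hence, in every norm, $\|z_K-y_K\|\le3\sup_{y\in K}\|y-y_K\|$. By (21), with $c$ small, both $K$ and $z_K$ lie within distance $1/64$ of $y_K$ in the norm $\|\cdot\|_{y_K,\delta}$. Since $\epsilon>0$, the piece $K$ meets $\frac34\mathbb B$, so $z_K$ lies in the interior of $\mathbb B$. Split each new atom into a very close symmetric pair, so that different pieces have distinct atoms.

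The resulting law $Q'$ satisfies $\|Q-Q'\|_{\rm TV}\lesssim\delta$. Whenever $y_K$ was chosen, reassign $K$ and its new atoms to the cells of $y_K$. Each atom follows the piece that produced it, which affects only a $(P+Q)$-null set. Lemma 2.1 permits this reassignment.

Now $\|Q'-P\|_R=0$ for every cell. Lemma A.2 with $N=\delta^2$, followed by (14), gives $\mathcal D(P,Q')\lesssim\delta^{1-1/q}$. Lemma A.4 gives $\mathcal D(Q,Q')\lesssim\delta$. Since $q$ is arbitrary, the proof is complete. ∎

## Appendix B. Proofs of the lower bounds

In this appendix, integrals without a stated measure are Lebesgue integrals.

### B.1 Laws with a small mass inside a jump

Write $p=d-1$, $u=(u_1,u')$ and $I=(-\frac12,\frac12)^p$. For small $\ell>0$, consider the potentials
$$\phi(u)=\max\{|u_1|+A(u'),\ \Phi(u')\},\qquad A(u')=\max_{z\in\ell\mathbb Z^p}\{z\cdot u'-|z|^2/2\}.$$
Here $\Phi\ge A$ is convex, $\Phi-A$ is small, and $\Phi=|u'|^2/2+\ell^2$ outside $\{|u'|\le1/2\}$. We suppress a final scaling by $1/3$, which puts the resulting laws in $\mathcal P$.

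The law $(\nabla\phi)_\#\rho$ has *outer atoms* at the points $(\pm1,z)$. It also has a *middle part* on $\{0\}\times\mathbb R^p$, which is the image under $\nabla\Phi$ of a constant multiple of $(\Phi-A)\,du'$ on $\{|u'|\le1/2\}$. For two choices $\Phi$ and $\bar\Phi$, the first coordinates of the maps differ by one on the symmetric difference of the middle regions. Hence
$$\mathcal D\ge c\|\Phi-\bar\Phi\|_{L^1}.\tag{22}$$

A *bump* is a smooth function $\beta$, compactly supported in $I$, such that $|\beta|\le1/2$ and $\Psi=|x|^2/2+\beta$ is $\frac12$-strongly convex. Specify $\Phi$ through its conjugate:
$$\Phi^*(x)=|x|^2/2-\ell^2+\ell^2\sum_z\beta_z\big((x-z)/\ell\big).$$
Then $\nabla\Phi$ preserves every cube $z+\ell I$, and $(\Phi-A)(z+\ell x)=\ell^2(1+\Psi_z^*(x))$. In the coordinates of that cube, the middle part has density proportional to $\ell^{d+1}f_{\beta_z}$, where
$$f_\beta=(1+x\cdot\nabla\Psi-\Psi)\det D^2\Psi.$$
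Call $\beta$ *balanced* if $\int_If_\beta=\int_If_0$. A balanced bump changes only the middle part within its own cube, and preserves the mass there.

**Lemma B.1 (Hidden hyperplanes).** *There are $\eta_0>0$ and a smooth compactly supported probability density $\pi$ on $\mathbb R^p$ with the following property. For each $0<\eta\le\eta_0$, there are balanced bumps $\beta_{a,\pm}$, $a\in\operatorname{supp}\pi$, such that:*

*(i) $\|\Psi^*_{a,+}-\Psi^*_{a,-}\|_{L^1}\ge c\eta$.*

*(ii) For $2\le j\le d-1$, the function $(x_1,\dots,x_j)\mapsto\int\prod_{i=1}^jf_{a,\epsilon_i}(x_i)\,\pi(a)\,da$ changes by at most $C\eta^{d-j}$ in $L^1(I^j)$ when the signs $\epsilon_i$ are changed. Here $f_{a,\pm}=f_{\beta_{a,\pm}}$.*

**Proof.** Let $\Gamma_0$ be smooth and convex, equal to $|s|$ for $|s|\ge1$, with $\Gamma_0''>0$ on $[-\frac12,\frac12]$. Consider the finitely many functionals
$$\Gamma\mapsto\int_{-1}^1s^i\,\Gamma^j(\Gamma')^k(\Gamma'')^l\,ds,\qquad0\le i,j,k\le d,\quad l\in\{0,1\}.$$
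Apply the Borsuk–Ulam theorem on a small sphere in a subspace of $C_c^\infty(-\frac12,\frac12)$ of large finite dimension. This yields $\gamma\ne0$ such that the functions $\Gamma_\pm=\Gamma_0\pm\gamma$ agree under all these functionals, with $\Gamma_\pm''>0$ on $[-\frac12,\frac12]$.

Write $x=(y,x_p)$ and $s=x_p-a\cdot(y,1)$, and let $\pi$ be supported near zero. Choose nonnegative, nonzero functions $\chi,\chi_2\in C_c^\infty(I)$ with disjoint supports and $\chi=1$ near zero. Put
$$\beta_{a,\pm}=c_1\chi(x)\,\eta\Gamma_\pm(s/\eta)+\vartheta_\pm(a)\chi_2(x).$$
The Hessian of the first term is the sum of a positive semidefinite matrix of rank at most one and a matrix of size $O(c_1)$. So this is a bump when $c_1$ and $\vartheta_\pm$ are small.

Determinants are affine in rank-one perturbations. Therefore
$$f_{a,\pm}(x)=f_{\vartheta_\pm(a)\chi_2}(x)+\sum_\alpha c_\alpha(x,a)F_{\alpha,\pm}(s),\tag{23}$$
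where the finitely many coefficients $c_\alpha$ are smooth, independent of $\eta$, and supported in $\operatorname{supp}\chi$. Each $F_{\alpha,\pm}$ is a monomial $(\eta\Gamma_\pm)^j(\Gamma'_\pm)^k(\Gamma''_\pm/\eta)^l$ evaluated at $s/\eta$, with $j,k\le d$ and $l\le1$.

These monomials are bounded in $L^1(-2,2)$, uniformly in $\eta$. The difference $F_{\alpha,+}-F_{\alpha,-}$ is supported in $[-\eta,\eta]$ and has vanishing moments of order less than $d$. Hence
$$F_{\alpha,+}-F_{\alpha,-}=\tilde F_\alpha^{(d)},\qquad\|\tilde F_\alpha\|_{L^1}\le C\eta^d.\tag{24}$$

Consider the change in mass caused by the first term of the bump. It is $O(c_1)$, since $\int_If_\beta=\int_I(1+\Psi^*)$. Substituting $s$ for $x_p$ shows that its derivatives in $a$ are bounded uniformly in $\eta$. By (24), it differs by $O(\eta^d)$ between the two signs.

The function $\vartheta\mapsto\int_If_{\vartheta\chi_2}$ has derivative $-\int\chi_2\ne0$ at zero. We can therefore balance the bumps with coefficients $\vartheta_\pm(a)=O(c_1)$ that have bounded derivatives and satisfy $|\vartheta_+-\vartheta_-|\le C\eta^d$.

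For (i), exchange signs if necessary and choose an interval on which $\gamma\ge c$. Take $x$ near zero with $s/\eta$ in this interval, and put $u=\nabla\Psi_{a,+}(x)$. Then
$$\Psi^*_{a,-}(u)-\Psi^*_{a,+}(u)\ge\Psi_{a,+}(x)-\Psi_{a,-}(x)\ge c\eta.$$
These points $x$ have volume at least $c\eta$, and $\det D^2\Psi_{a,+}\ge c/\eta$ on them. Their images $u$ thus have volume at least $c$.

For (ii), it suffices to change $\epsilon_1$. Write $x_i=(y_i,x_{i,p})$, and let $r$ be the distance from $y_1$ to the affine hull of $y_2,\dots,y_j$. If $r>0$, there is a vector $e$ with
$$|e|\le C/r,\qquad e\cdot(y_1,1)=1,\qquad e\cdot(y_i,1)=0\quad(i\ge2).$$
Expand the product by (23). The difference between $\vartheta_+$ and $\vartheta_-$ contributes $O(\eta^d)$. In the other terms, use (24) and integrate by parts $d$ times in $a$, in the direction $e$. The factors $F_{\alpha,\epsilon_i}(s_i)$ with $i\ge2$ are constant in this direction.

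After integration over the coordinates $x_{i,p}$, the absolute difference is therefore at most $C\min\{1,(\eta/r)^d\}$. The affine hull has codimension at least $d-j$ in $\mathbb R^{p-1}$. Integrating over $y_1$ gives $C\eta^{d-j}$. ∎

### B.2 Goodness of fit

**Proof of the lower bound in Theorem 4.2.** Two laws on $\{\pm e_1\}$ with weights $\frac12$ and $\frac12+\delta$ at $e_1$ satisfy $\mathcal D\ge W_2^2=4\delta$. Distinguishing them requires $c\delta^{-2}$ observations.

For the other exponent, fix $a$ and take $\eta=\eta_0$. Place the bumps $\beta_{a,\epsilon_z}$ in $k\asymp\ell^{-p}$ cubes, obtaining laws $Q_\epsilon$. Let $P$ be their average over independent uniform signs. By (22), $\mathcal D(Q_\epsilon,Q_{-\epsilon})\ge c\ell^2$. Hence at least half of the sign vectors satisfy $\mathcal D(P,Q_\epsilon)\ge c\ell^2/4$.

We have $dQ_\epsilon/dP=1+\sum_z\epsilon_zr_z$, where the functions $r_z$ have disjoint supports, mean zero under $P$, and $\int r_z^2\,dP\le C\ell^{d+1}$. Thus
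$$1+\chi^2\big(\mathbb E_\epsilon Q_\epsilon^{\otimes n},P^{\otimes n}\big)=\mathbb E\Big(1+\sum_z\epsilon_z\epsilon_z'\int r_z^2\,dP\Big)^n\le\exp(Cn^2\ell^{d+3}).$$
A valid test would reject with probability at least $0.45$ under the mixture, and at most $0.1$ under $P$. This forces $n\ge c\ell^{-(d+3)/2}$. Take $\ell^2\asymp\delta$. ∎

### B.3 Two samples

**Proof of the lower bound in Theorem 4.3.** The bound $c\delta^{-2}$ follows as above. For the other bounds, we may use independent Poisson sample sizes of mean $n$, at the cost of a constant factor. We will choose the parameters so that
$$\kappa:=n\ell^{d+1}\le C\min\{\eta,n^{-c}\}.\tag{25}$$

*Step 1: one cube.* Draw $a\sim\pi$ and a uniform sign $\epsilon$. Under the null, both laws use $\beta_{a,\epsilon}$. Under the alternative, they use $\beta_{a,\epsilon}$ and $\beta_{a,-\epsilon}$.

The numbers and sample labels of the middle observations have the same law under both hypotheses, and their expected number is $O(\kappa)$. By symmetry in $\epsilon$, a single observation also has the same law. By Lemma B.1(ii), the total variation distance between the two experiments in this cube is at most
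$$C\sum_{j=2}^{d-1}\kappa^j\eta^{d-j}+C\kappa^d\le C\kappa^2\eta^{d-2}.$$

*Step 2: blocks.* Group the cubes into $K\asymp\ell_0^{-p}$ cubical blocks of side $\ell_0\asymp n^{-1/(d+1)}$. Perturb the cubes in the central half of each block independently, as in Step 1.

Let $\mathbb L_0,\mathbb L_1$ be the null and alternative laws of the labelled middle observations in this central half. Their expected number is $O(\ell^2/\ell_0^2)=O(n^{-c})$. For a fixed large $j_0$, there are thus more than $j_0$ of them with probability at most $n^{-2}$.

Let $\Delta$ be the restriction of $\mathbb L_1-\mathbb L_0$ to configurations with at most $j_0$ points. It has total mass zero, and its total variation norm $\tau$ satisfies
$$\tau\le C(\ell_0/\ell)^p\kappa^2\eta^{d-2}.$$
The other observations in the block, including those at outer atoms, are independent of the central ones. They have the same Poisson law $\mathbb O$ under both hypotheses.

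*Step 3: masks.* Let $\mathbf x$ be a labelled configuration of at most $j_0$ central points, with block coordinates $x_i$. A *mask* replaces the bumps in the block, for both laws, by the single term $\ell_0^2\beta^{\mathbf x}$ in $\Phi^*$. In block coordinates,
$$\beta^{\mathbf x}(x)=c_2\chi_0(x)\Big(\sum_i|x-x_i|-C_2\Big).$$
Here $\chi_0\in C_c^\infty(I)$ is nonnegative and equals one near the central half. Choose $C_2$ so that the bracket is at most $-1$ on $I$, and then choose $c_2$ small.

The function $|x|^2/2+\beta^{\mathbf x}$ is $\frac12$-strongly convex, and its subdifferential at each $x_i$ contains a ball of fixed radius close to $x_i$. Moreover, in block coordinates,
$$\ell^2-\ell_0^2\beta^{\mathbf x}\le\Phi-A\le C\ell_0^2.$$
This has three consequences.

- The middle part of the block has mass at most $C/n$, with an atom of mass at least $c/n$ at each $x_i$.
- The middle part dominates a constant multiple of the unperturbed middle part.
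- The outer atoms, which have total mass $O(\ell_0^p)$, change by a relative amount $O(\ell_0^2)$.

By the first property, the central observations equal $\mathbf x$, with its labels, with probability at least $c$. Let $\mathbb O_{\mathbf x}$ be the law of the remaining observations. For Poisson laws with intensities $m_0$ and $m_1$, the second moment of the likelihood ratio is $\exp\int(m_0-m_1)^2/m_1$. The three properties therefore give
$$\int\Big(\frac{d\mathbb O}{d\mathbb O_{\mathbf x}}\Big)^2d\mathbb O_{\mathbf x}\le\exp(C+Cn\ell_0^{p+4})\le C.\tag{26}$$

*Step 4: indistinguishability.* Under both hypotheses, mask each block independently with probability $1/2$, drawing $\mathbf x$ from $|\Delta|/\tau$. If $\tau=0$, no mask is needed. The null law $\mathbb P_0$ of a block then dominates
$$c\tau^{-1}|\Delta|(d\mathbf x)\,\mathbb O_{\mathbf x}.$$
The alternative law is within $n^{-2}$, in total variation, of the probability measure $\mathbb P_0+\frac12\Delta\otimes\mathbb O$. By (26), this measure has $\chi^2$-divergence at most $C\tau^2$ from $\mathbb P_0$.

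The blocks are independent, and the data outside them carry no information. The full experiments are therefore within total variation $1/2$ whenever $\sqrt K\,\tau$ is below a small constant. This holds if
$$n^{(3d+5)/(2d+2)}\,\ell^{d+3}\eta^{d-2}\le c.\tag{27}$$
Under the null, the two laws are always equal. Under the alternative, at least a third of the blocks are unmasked with probability tending to one. Then (22) and Lemma B.1(i) give $\mathcal D\ge c\eta\ell^2$.

It remains to choose parameters with $c\eta\ell^2\ge\delta$. The first choice is
$$\eta=\eta_0,\qquad\ell\asymp\delta^{1/2},\qquad n=c\,\delta^{-(d+1)(d+3)/(3d+5)}.$$
It satisfies (27), and it satisfies (25) because $(d+3)/(3d+5)<1/2$. The second choice is
$$\eta=\delta^{1/5},\qquad\ell\asymp\delta^{2/5},\qquad n=\delta^{-(2d+1)/5}.$$
Here $\kappa\asymp\eta$, and the left side of (27) has order $\delta^{(d+3)/(10d+10)}$, which tends to zero. These two choices give the remaining lower bounds. ∎
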